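\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pth}[2]{({#1}\rightsquigarrow{#2})}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\title{Non-parametric identifiability of extremal dependence on trees and on graphs with cycles in the presence of latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
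The parameters of a tree-structured Hüsler--Reiss distribution are known to be identifiable exactly when all latent nodes have degree three or more. We remove the parametric assumption. For trees carrying arbitrary bivariate max-stable distributions on their edges, we give a necessary and sufficient condition for identifiability, with no assumption on densities, moments or supports. Apart from asymptotically independent or perfectly dependent edges, the condition is again degree three, and the tree itself is then identifiable too. Trivariate margins suffice, whereas bivariate ones do not. On an arbitrary connected graph, the family of all extremal graphical models with tail dependent observable pairs is identifiable if and only if deleting any latent node leaves at least three components. For models with convex edge potentials, latent nodes may lie on cycles: the degree criterion holds if each cycle has at least three observable nodes, and the graph is identifiable if each has at least four. Neither number can be lowered. Finally, on trees, an error $\varepsilon$ in the observable margins causes an error of order at most $1/\ln\ln(1/\varepsilon)$ in the edge distributions, and this order is attained.
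\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} multivariate extremes; exponent measure; graphical models; latent variables; identifiability; tail tree; Mellin transform}

\section{Introduction}

Graphs offer an economical description of the way in which large values of many variables occur together. Each variable is placed on a node, and the joint tail is assembled from low-dimensional pieces attached to edges or cliques. On a river network, the graph is suggested by the channels. Confluences often have no gauge, however, so that some variables are latent. One then needs to know whether the extremes at the gauged sites determine those of the whole network.

\citet[Proposition~3.1]{ams} settled this question for the Hüsler--Reiss distribution on a known tree: the edge parameters are identifiable precisely when no latent node has degree one or two. They asked what happens for other graphical structures, for unknown structures, and for other families of max-stable distributions.

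The answers obtained since then are parametric. \citet[Proposition~4.6]{as23} treat Hüsler--Reiss distributions on a known block graph, where each latent node must belong to three cliques. \citet{as24} give a criterion for max-linear models on trees of transitive tournaments. Latent Hüsler--Reiss trees also appear in \citet{rez}. \citet{et} recover a sparse graph among the observable variables, and the number of latent ones, when a few latent variables affect many observable ones in a Hüsler--Reiss model. That regime is different from ours. Non-parametric models have been developed for fully observed vectors, on trees by \citet{segers}, \citet{ev} and \citet{hps}, and on more general graphs by \citet{eh}, \citet{eis} and \citet{mes}.

The main contribution of this paper is a set of identifiability criteria that require no parametric family. Proposition~\ref{prop:tree} decides identifiability for every tree-structured max-stable distribution, and Corollary~\ref{cor:unknown} shows that the tree need not be known. Proposition~\ref{prop:graph} gives the exact criterion for the family of all extremal graphical models on an arbitrary connected graph. It contains the criteria of \citet{ams} and \citet{as23}. In all these results, a latent node cuts the graph into three or more parts. Proposition~\ref{prop:cycles} removes that restriction for an infinite-dimensional family of models, and so covers networks whose channels separate and meet again. Proposition~\ref{prop:stab} makes identifiability on trees quantitative, with a bound of optimal order.

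Several of our tools have precedents. The transform we use is formally the Hellinger transform of a statistical experiment \citep{lecam}. Recovering three independent variables from their differences, up to location, goes back to \citet{kot}, and was extended to delays on trees by \citet{ccb}. For extremes, homogeneity fixes the location and supplies the moments that replace the usual conditions on characteristic functions. Recovery of a latent tree from an additive distance is classical \citep{buneman,choi}. For discrete graphical models, hidden nodes on cycles were studied by \citet{av} and by \citet{bms}, who locate them through maximal cliques, as we do. The Hüsler--Reiss case of Proposition~\ref{prop:cycles} is an instance of the inverse problem for resistor networks \citep{cim}. Analytic continuation is used for deconvolution with unknown noise in \citet{gll}.

Section~\ref{sec:model} introduces the models and their transforms. The identifiability criteria are in Section~\ref{sec:latent}. Section~\ref{sec:estim} treats stability and estimation, and Section~\ref{sec:concl} concludes. The Appendix explains the link with extremal graphical models and contains the two longer proofs.

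\section{The model -- definition and properties}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Multivariate extremes.}
Let $V$ be a finite set with $|V|\ge2$. An exponent measure is a Borel measure $\mu$ on $[0,\infty)^V\setminus\{0\}$ such that $\mu(tB)=\mu(B)/t$ for $t>0$ and $\mu(x_v>1)=1$ for $v\in V$. Exponent measures correspond one-to-one to max-stable distributions with unit-Fréchet margins. A vector $X$ with unit-Pareto margins is in the associated max-domain of attraction if $t\,\P(X/t\in\cdot\,)\to\mu$ as $t\to\infty$. The law of a subvector $X_J$ then determines the margin $\mu_J$, the image of $\mu$ under $x\mapsto x_J$ with the origin removed.

Let $\Xi_u=(\Xi_{u,v},v\in V)$ have the law of $x/x_u$ under the restriction of $\mu$ to $\{x_u>1\}$. By homogeneity, for measurable $f\ge0$,
\begin{equation}\label{eq:polar}
\int f(x)\,\one\{x_u>0\}\,\mu(\mathrm{d}x)=\E\int_0^\infty f(z\Xi_u)\,z^{-2}\dd z;
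\end{equation}
see \citet[Theorem~2]{segers}. The laws of the vectors $\Xi_u$ thus determine $\mu$. If $g\ge0$ is homogeneous of order one and vanishes when $x_ux_v=0$, then applying \eqref{eq:polar} at $u$ and at $v$ to $f(x)=g(x)x_v^{-1}\one\{x_v>1\}$ gives the root-change formula
\begin{equation}\label{eq:root}
\E\,g(\Xi_u)=\E\,g(\Xi_v).
\end{equation}
It extends to integrable complex $g$. In particular, $\E\,\Xi_{u,v}=\P(\Xi_{v,u}>0)\le1$. Conversely, any $M\ge0$ with $\E M\le1$ occurs as $\Xi_{u,v}$ for a unique bivariate exponent measure: use \eqref{eq:polar} on $\{x_u>0\}$ and put the missing mass on the remaining axis.

The stable tail dependence function and the tail copula of $\mu_J$ are
\[
l_J(x)=\mu\{y:\max_{j\in J}x_jy_j>1\},\qquad
R_J(x)=\mu\{y:\min_{j\in J}x_jy_j>1\}=\E\min_{j\in J}x_j\Xi_{u,j},
\]
where $u\in J$. The two families determine each other by inclusion--exclusion.

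We call a pair $(u,v)$ \emph{null} if $\Xi_{u,v}=0$ almost surely, which is asymptotic independence. We call it \emph{perfect} if $\Xi_{u,v}=1$ almost surely.

\paragraph{Graphs.}
Graphs $\G=(V,E)$ are finite, simple, undirected and connected. An edge is written $(a,b)$ when a direction is needed. In sums and products over the edges of a graph, each edge appears once, with an arbitrary direction. The graph $\G-h$ is obtained by deleting the node $h$. In a tree $\T$, the set of directed edges on the path from $u$ to $v$ is $\pth uv$, and $\T_J$ is the smallest subtree containing $J$.

\subsection{Model definition}\label{ssec:def}

\paragraph{Tree-structured measures.}
For a tree $\T$, let $\M(\T)$ be the set of exponent measures such that, for every $u\in V$,
\begin{equation}\label{eq:tailtree}
\Xi_u\stackrel{d}{=}\Bigl(\prod\nolimits_{e\in\pth uv}M_e,\ v\in V\Bigr),
\end{equation}
with independent increments $M_{ab}\stackrel{d}{=}\Xi_{a,b}$. These are the limits arising from the regularly varying Markov trees of \citet{segers}; see also \citet{hps}. The model of \citet{ams} is the case $\ln M_e\sim\mathcal N(-\theta_e^2/2,\theta_e^2)$.

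A member of $\M(\T)$ is determined by its bivariate edge margins $\mu_e$, and these can be chosen freely. To see the latter, define vectors $\Xi_u$ by \eqref{eq:tailtree}. For adjacent $u,v$, formula \eqref{eq:root} follows from its bivariate version by conditioning on the other increments. For general $u,v$, multiply $g$ by the indicator that all coordinates along the path are positive, which changes neither side, and move the root one edge at a time. The measures defined by the right-hand side of \eqref{eq:polar} therefore agree on the overlaps $\{x_ux_v>0\}$, and together they define $\mu$.

\paragraph{Measures that split at a node.}
Let $\G$ be any graph and let $A_1,\dots,A_k$ be the components of $\G-h$. We say that $\mu$ \emph{splits} at $h$ if
\begin{itemize}
\item[(S1)] the vectors $\Xi_{h,A_1},\dots,\Xi_{h,A_k}$ are independent;
\item[(S2)] $\mu(x_h=0,\,x_a>0,\,x_b>0)=0$ whenever $a$ and $b$ lie in different components.
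\end{itemize}
By \eqref{eq:tailtree} with roots $h$ and $a$, members of $\M(\T)$ split at every node of $\T$. Every extremal graphical model on $\G$ splits at every node of $\G$ (Appendix~\ref{app:egm}).

\paragraph{Measures with convex edge potentials.}
Let $\LC(\G)$ be the set of exponent measures concentrated on $(0,\infty)^V$ under which $y=\ln x$ has a Lebesgue density
\begin{equation}\label{eq:convex}
\lambda(y)=\exp\Bigl\{-\sum_{v\in V}\alpha_vy_v-\sum_{(a,b)\in E}g_{ab}(y_b-y_a)\Bigr\},
\end{equation}
where $\sum_v\alpha_v=1$ and each $g_e:\R\to\R$ is convex and not affine. An affine potential would amount to a missing edge. Any such $\alpha$ and any convex potentials of superlinear growth define a member of $\LC(\G)$, after a shift of the coordinates that standardizes the margins. Potentials of linear growth are allowed as well.

The potentials $g_e(t)=t^2/(2\theta_e^2)+\text{const}$, with the appropriate $\alpha$, give the Hüsler--Reiss measure whose precision matrix is the Laplacian of $\G$ with weights $\theta_e^{-2}$. Its variogram is the matrix of effective resistances for the edge resistances $\theta_e^2$, and its margin on $J$ is determined by the $J\times J$ submatrix \citep{rez,hes}.

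\subsection{Mellin transforms}

We use the convention $0^s=0$ for all $s$, including $s=0$. For non-empty $J\subseteq V$ and $s\in\mathbb C^J$ with $\re s_j\ge0$ and $\sum_js_j=1$, put
\[
m_J(s)=\E\prod_{j\in J}\Xi_{u,j}^{s_j},\qquad u\in J.
\]
Hölder's inequality gives $|m_J|\le1$, and by \eqref{eq:root} the choice of $u$ is immaterial. For pairs we write
\[
\varphi_{uv}(s)=\E\,\Xi_{u,v}^s=\varphi_{vu}(1-s),\qquad p_{uv}=p_{vu}=-8\ln\varphi_{uv}(1/2)\in[0,\infty].
\]
The function $\varphi_{uv}$ is continuous on the strip $0\le\re s\le1$ and analytic inside. It vanishes identically if the pair is null, and is positive on $[0,1]$ otherwise. Since $\E(\Xi_{u,v}^{1/2}-1)^2\le2-2\varphi_{uv}(1/2)$, we have $p_{uv}=0$ if and only if the pair is perfect.

\begin{prop}\label{prop:mellin}
\emph{(i)} The margin $\mu_A$ is determined by the functions $m_J$, $J\subseteq A$, at real arguments. A bivariate margin is determined by $\varphi_{uv}$ on any non-degenerate subinterval of $[0,1]$.

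\emph{(ii)} Suppose $\mu$ splits at $h$, and that $J$ contains $h$ or meets at least two components $A_i$. With $J_i=J\cap A_i$ and $\sigma_i=\sum_{j\in J_i}s_j$,
\begin{equation}\label{eq:split}
m_J(s)=\prod_{i:J_i\ne\varnothing}m_{h\cup J_i}(1-\sigma_i,s_{J_i}).
\end{equation}

\emph{(iii)} Let $\mu\in\M(\T)$ and let $\sigma_{ab}$ be the sum of the $s_j$ over the nodes $j\in J$ on the $b$-side of the edge $(a,b)$. Then
\begin{equation}\label{eq:product}
m_J(s)=\prod_{(a,b)\text{ in }\T_J}\varphi_{ab}(\sigma_{ab}),\qquad
\varphi_{uv}=\prod_{e\in\pth uv}\varphi_e,\qquad
p_{uv}=\sum_{e\in\pth uv}p_e.
\end{equation}
\end{prop}

\begin{proof}
(i) Fix $u\in J$. The function $m_J$ gives the Laplace transform of the finite measure $\P(\ln\Xi_{u,J\setminus u}\in\cdot\,,\ \Xi_{u,J}>0)$ on a set with non-empty interior, and so determines it. Further,
\[
\P(\Xi_{u,J}\in B,\ \Xi_{u,J}>0,\ \Xi_{u,A\setminus J}=0)=\sum_{J\subseteq K\subseteq A}(-1)^{|K\setminus J|}\,\P(\Xi_{u,J}\in B,\ \Xi_{u,K}>0).
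\]
We obtain the law of $\Xi_{u,A}$ for every $u\in A$, hence $\mu_A$. The same argument proves the bivariate claim.

(ii) We have $m_J(s)=\E\prod_{j\in J}\Xi_{h,j}^{s_j}$. This is the definition if $h\in J$. Otherwise, (S2) and \eqref{eq:polar} allow us to insert $\one\{\Xi_{u,h}>0\}$ in the definition, and \eqref{eq:root} moves the root to $h$. Now apply (S1).

(iii) Substitute \eqref{eq:tailtree} and use independence. Reversing an edge does not affect its factor, as $\varphi_{ba}(1-\sigma)=\varphi_{ab}(\sigma)$.
\end{proof}

For a Hüsler--Reiss edge, $p_e=\theta_e^2$, so the $p_{uv}$ extend the path sums of \citet{ams}. Unlike the extremal variogram of \citet{ev}, they are finite for every tail dependent pair.

\section{Latent variables and identifiability}\label{sec:latent}

Let $U\subseteq V$ be the non-empty set of observable nodes. The other nodes are latent. We ask whether $\mu_U$ determines $\mu$ within a given family. Quantities belonging to a second measure $\mu'$ carry a prime.

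\subsection{Trees}

In the Hüsler--Reiss model, it is enough to solve linear equations involving pairs of observable nodes. In general, pairs carry too little information.

\paragraph{Example.}
Take the star with latent centre $h$ and observable leaves $1,2,3$. Under $\mu$, let $M_{hi}=1/2$ for all $i$. Under $\mu'$, let $M_{hi}$ be $0$ or $2$ with equal probabilities. Then $\varphi_{hi}(s)=2^{-s}$ and $\varphi'_{hi}(s)=2^{s-1}$, so that $\varphi_{ij}=\varphi'_{ij}\equiv1/2$ for distinct leaves. All observable pairs agree. The triple does not: $m_{123}\equiv1/2$ and $m'_{123}\equiv1/4$.
\smallskip

A triple always resolves the ambiguity. We prove this in a quantitative form, by a variant of the doubling argument of \citet{hyers}. Put $I=[1/8,7/8]$.

\begin{lem}\label{lem:three}
Let $\mu$ and $\mu'$ split at $h$. Let $u_1,u_2,u_3$ lie in different components of $\G-h$, with no pair $(h,u_i)$ null under $\mu$. Suppose $|\ln m'_J(s)-\ln m_J(s)|\le\eta<\infty$ for all $J\subseteq\{u_1,u_2,u_3\}$ and all real arguments with $\min_js_j\ge1/8$. Then
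\[
|\ln\varphi'_{hu_i}-\ln\varphi_{hu_i}|\le24\eta\quad\text{on }I,\qquad i=1,2,3.
\]
In particular, if the margins on $\{u_1,u_2,u_3\}$ agree, then $\varphi'_{hu_i}=\varphi_{hu_i}$.
\end{lem}

\begin{proof}
By \eqref{eq:split}, $m_J(s)=\prod_{j\in J}\varphi_{hj}(s_j)$ for $|J|\ge2$, and likewise for $\mu'$. No pair $(h,u_i)$ is therefore null under $\mu'$. The functions $r_i=\ln(\varphi'_{hu_i}/\varphi_{hu_i})$ are bounded on $I$ and satisfy
\[
|r_i(s)+r_j(1-s)|\le\eta\quad(i\ne j),\qquad|r_1(s)+r_2(t)+r_3(1-s-t)|\le\eta,
\]
whenever all arguments are in $I$. The first inequality, used with the third index, gives $|r_i-r_j|\le2\eta$. For $r=r_1$ we deduce
\[
|r(s)+r(1-s)|\le3\eta,\qquad|r(s)+r(t)-r(s+t)|\le4\eta,
\]
for $s\in I$ and for $s,t,s+t\in I$ respectively. Hence $|r(1/2)|\le3\eta/2$ and $|r(1/4)|\le3\eta$.

Let $S=\sup_I|r|$. Taking $t=s$ gives $|r|\le S/2+2\eta$ on $[1/8,3/8]$. Writing $s=(s-1/4)+1/4$ gives $|r|\le S/2+9\eta$ on $[3/8,1/2]$. Reflection gives $|r|\le S/2+12\eta$ on $[1/2,7/8]$. So $S\le24\eta$, and by symmetry the same bound holds for $r_2$ and $r_3$. The last claim follows from Proposition~\ref{prop:mellin}(i).
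\end{proof}

\begin{prop}\label{prop:tree}
For any $\mu\in\M(\T)$, the following are equivalent:
\begin{itemize}
\item[(a)] $\mu$ is the only member of $\M(\T)$ with margin $\mu_U$;
\item[(b)] $\mu$ is the only member of $\M(\T)$ with margins $\mu_J$, $J\subseteq U$, $|J|\le3$;
\item[(c)] every latent node is incident either to at least three non-null edges, or to exactly two non-null edges, both perfect.
\end{itemize}
If no edge is null or perfect, (c) says that all latent nodes have degree at least three.
\end{prop}

\begin{proof}
Clearly (b) implies (a).

\emph{Necessity of (c).} Suppose (c) fails at $h$. By Proposition~\ref{prop:mellin}(i), it is enough to change the edge margins without changing any $m_J$ with $J\subseteq U$. Note that if $\T_J$ contains $h$, it contains at least two edges at $h$.

If $h$ has at most one non-null edge, choose an edge $e$ at $h$ such that all other edges at $h$ are null, and change $\mu_e$ arbitrarily. Whenever $\varphi_e$ occurs in the product \eqref{eq:product} for $m_J$, so does a zero factor.

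Otherwise, $h$ has exactly two non-null edges, $(a,h)$ and $(h,b)$, not both perfect. In a product without zero factors, they occur only through $\varphi_{ah}\varphi_{hb}=\varphi_{ab}$. We may thus replace $(\varphi_{ah},\varphi_{hb})$ by $(\varphi_{ab},1)$ or by $(1,\varphi_{ab})$. Since $p_{ab}>0$, the two resulting measures are different, and (a) fails.

\emph{Sufficiency of (c).} Let $\mu'\in\M(\T)$ share the margins in (b). The words null and perfect refer to $\mu$ unless stated otherwise. By (c), a walk along non-null edges that never turns back can be continued at every latent node, so it reaches $U$. Call a node \emph{regular} if it is observable or has at least three non-null edges.

Let $a\ne b$ be regular. If $a\in U$, put $\hat a=a$. If not, walks along three non-null edges at $a$ lead to observable nodes in three components of $\T-a$. Let $\hat a$ be one of them that is not in the component of $b$. By Lemma~\ref{lem:three}, $\varphi'_{\hat aa}=\varphi_{\hat aa}>0$ on $[0,1]$. Choose $\hat b$ in the same way. The path from $\hat a$ to $\hat b$ passes through $a$ and then $b$, so that, for both measures,
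\begin{equation}\label{eq:ratio}
\varphi_{ab}=\frac{\varphi_{\hat a\hat b}}{\varphi_{\hat aa}\,\varphi_{b\hat b}}\quad\text{on }[0,1].
\end{equation}
Hence $\varphi'_{ab}=\varphi_{ab}$ for all regular $a,b$.

A non-null edge with an end node that is not regular lies on a path of perfect edges between two regular nodes $a,b$. Then $p'_{ab}=p_{ab}=0$, so all edges of this path are perfect under $\mu'$ too. The two measures thus agree on all non-null edges.

Finally, let $(a,b)$ be a null edge. Join $a$ and $b$ to observable nodes $u$ and $v$ by possibly empty paths of non-null edges. Then $0=\varphi_{uv}=\varphi'_{uv}=\varphi_{ua}\varphi'_{ab}\varphi_{bv}$, whence $\varphi'_{ab}=0$. All edge margins agree, and $\mu'=\mu$.
\end{proof}

\begin{cor}\label{cor:unknown}
Let $\T$ and $\T'$ be trees whose node sets contain $U$ and whose other nodes have degree at least three. Let $\mu\in\M(\T)$ and $\mu'\in\M(\T')$ have no null or perfect edges. If $\mu_J=\mu'_J$ for all $J\subseteq U$ with $|J|\le3$, there is an isomorphism from $\T$ to $\T'$ that fixes each node of $U$ and carries $\mu$ to $\mu'$.
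\end{cor}

\begin{proof}
A tree with positive edge lengths in which all nodes of degree at most two belong to $U$ is determined, up to an isomorphism fixing $U$, by the distances between the nodes of $U$ \citep[Theorem~7.1.8]{ss}. Apply this to the lengths $p_e\in(0,\infty)$, using \eqref{eq:product}. Once the trees are identified, apply Proposition~\ref{prop:tree}.
\end{proof}

\subsection{Arbitrary graphs}

\begin{prop}\label{prop:graph}
Let $\G$ be a connected graph. Let $\mathcal C$ be a family of exponent measures that split at every latent node and have no null pair within $U$. Assume $\mathcal C$ contains the tree-structured Hüsler--Reiss measures of all spanning trees of $\G$. Then $\mu\mapsto\mu_U$ is injective on $\mathcal C$ if and only if $\G-h$ has at least three components for every latent node $h$.
\end{prop}

\begin{proof}
\emph{Necessity.} Suppose $\G-h$ has at most two components. Choose a spanning tree of each and attach it to $h$ by a single edge of $\G$. In the resulting spanning tree, $h$ has degree one or two. The observable path sums then do not involve the parameter at $h$, or involve the two parameters at $h$ only through the sum of their squares. As in \citet{ams}, different Hüsler--Reiss measures have the same margin on $U$.

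\emph{Sufficiency.} Let $h$ be latent. Every component of $\G-h$ contains an observable node. Indeed, let $v$ be a node of that component at maximal distance from $h$. Shortest paths from the other nodes to $h$ avoid $v$. So $\G-v$ is connected, and $v\in U$.

Let $\mu,\mu'\in\mathcal C$ satisfy $\mu_W=\mu'_W$, where $U\subseteq W$ and $h\notin W$. We show that they agree on $W\cup h$. The result then follows by induction.

Choose $u_1,u_2,u_3\in U$ in different components of $\G-h$. As $\varphi_{u_iu_j}=\varphi_{u_ih}\varphi_{hu_j}$ is not zero, no pair $(h,u_i)$ is null. Lemma~\ref{lem:three} gives $\varphi'_{hu_i}=\varphi_{hu_i}>0$ on $[0,1]$. Let $J\subseteq W$ be a non-empty subset of one component, and take $u\in\{u_1,u_2,u_3\}$ outside that component. By \eqref{eq:split}, both measures satisfy
\[
m_{h\cup J}(t,s_J)=m_{u\cup J}(t,s_J)/\varphi_{hu}(t),\qquad t=1-\textstyle\sum_{j\in J}s_j,
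\]
at real arguments. Hence $m'_{h\cup J}=m_{h\cup J}$ there. By \eqref{eq:split} again, this extends to all $J\subseteq W$. Proposition~\ref{prop:mellin}(i) completes the proof.
\end{proof}

One may take for $\mathcal C$ all extremal graphical models on $\G$ without null pairs in $U$, or only the Hüsler--Reiss ones. On a block graph, the number of components of $\G-h$ is the number of maximal cliques containing $h$. The criterion of \citet{as23} therefore holds for arbitrary clique distributions, provided the observable pairs are tail dependent.

\subsection{Latent variables on cycles}

The necessity part of Proposition~\ref{prop:graph} uses models in which some edges are inactive. If all edges are active, a latent node need not disconnect the graph at all.

\begin{prop}\label{prop:cycles}
\emph{(i)} Suppose every cycle of $\G$ contains at least three observable nodes. Then $\mu\mapsto\mu_U$ is injective on $\LC(\G)$ if and only if every latent node has degree at least three.

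\emph{(ii)} Let $\G$ and $\G'$ have the same set $U$ of observable nodes. Suppose that, in both graphs, every latent node has degree at least three and every cycle contains at least four observable nodes. If $\mu\in\LC(\G)$ and $\mu'\in\LC(\G')$ satisfy $\mu_U=\mu'_U$, there is an isomorphism from $\G$ to $\G'$ that fixes each node of $U$ and carries $\mu$ to $\mu'$.
\end{prop}

The proof is in Appendix~\ref{app:cycles}. It cuts the graph at the observable nodes into trees, isolates the contribution of each tree to the observable density, and turns that contribution into a tree-structured exponent measure.

Neither bound on the cycles can be lowered, even for Hüsler--Reiss measures. For (i), add an edge between two leaves of the star in the Example. The only cycle has two observable nodes. The continuous map from the four edge resistances to the three observable effective resistances cannot be injective. For (ii), the star with resistances $1$ and the fully observable triangle with resistances $3$ both have effective resistance $2$ between any two observable nodes.

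\section{Estimation}\label{sec:estim}

\subsection{Stability}

Data give only approximations of the observable margins. We measure the discrepancy between two models by
\[
\Delta(\mu,\mu')=\max_{J\subseteq U,\,|J|\le3}\ \sup_{x\in[0,1]^J}|l_J(x)-l'_J(x)|.
\]

\begin{prop}\label{prop:stab}
\emph{(i)} For every $L<\infty$ there are $C,\varepsilon_0>0$, depending on $L$ only, with the following property. Let all latent nodes of a tree $\T$ have degree at least three, and let $\mu,\mu'\in\M(\T)$ with $\sum_ep_e\le L$. If $\Delta(\mu,\mu')\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$, then
\[
\max_{e\in E}\ \sup_{[0,1]^2}|l_e-l'_e|\le\frac{C}{\ln\ln(1/\varepsilon)}.
\]

\emph{(ii)} Let $\T$ be the star with latent centre $h$ and observable leaves $1,2,3$. There are $L,c>0$ such that, for all small $\varepsilon>0$, some $\mu,\mu'\in\M(\T)$ with $\sum_ep_e\le L$ and $\sum_ep'_e\le L$ satisfy
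\[
\Delta(\mu,\mu')\le\varepsilon,\qquad|l_{h1}(1,1)-l'_{h1}(1,1)|\ge\frac{c}{\ln\ln(1/\varepsilon)}.
\]
\end{prop}

The proof is in Appendix~\ref{app:stab}. It also shows that $|p_e-p'_e|\le C\varepsilon^{1/16}$ in (i). The length of a latent edge is thus much better determined than its extremal coefficient.

\subsection{Minimum distance estimator}

Let $\xi$ have continuous margins and suppose that, on the unit-Pareto scale, it is attracted by $\mu\in\M(\T)$. Given $n$ independent copies of $\xi_U$ with componentwise ranks $\varrho_{j,i}$, put
\[
\hat l_J(x)=\frac1k\sum_{i=1}^n\one\{\varrho_{j,i}>n+1/2-kx_j\text{ for some }j\in J\}.
\]
For $\nu\in\M(\T)$, let $\hat\Delta(\nu)$ be defined as $\Delta(\mu,\nu)$ with $\hat l_J$ in place of $l_J$. If $k\to\infty$ and $k/n\to0$, then $\hat l_J$ is uniformly consistent on $[0,1]^J$ (\citealp[Section~7.2]{dhf}; \citealp{gsc}), that is, $\hat\Delta(\mu)\to0$ in probability. Let $\hat\mu$ minimize $\hat\Delta$ over $\M(\T)$ up to $1/k$. For measurability, choose it from a fixed countable $\Delta$-dense subset.

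\begin{cor}
Suppose $\mu$ has no null edges and all latent nodes have degree at least three. If $k\to\infty$ and $k/n\to0$, then, on every edge $e$, the stable tail dependence function of $\hat\mu_e$ converges in probability to $l_e$, uniformly on $[0,1]^2$.
\end{cor}

\begin{proof}
The triangle inequality gives $\Delta(\mu,\hat\mu)\le2\hat\Delta(\mu)+1/k$. Apply Proposition~\ref{prop:stab}(i).
\end{proof}

\section{Conclusion}\label{sec:concl}

The degree criterion of \citet{ams} rests on homogeneity and on the graphical structure, and does not need Gaussian increments. It holds for all edge distributions other than the null and perfect ones, whose effect we have described exactly. It identifies the tree as well as the distribution. For convex potentials, it extends to graphs whose cycles contain enough observable nodes.

Two questions are left open. The cycle condition in Proposition~\ref{prop:cycles} is the best one of its form, but we have not characterized all pairs $(\G,U)$ for which $\LC(\G)$ is identifiable. Also, Proposition~\ref{prop:stab} concerns the worst-case modulus of continuity, and does not give minimax rates of estimation over smoothness classes.

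\appendix
\section{Appendix}

\subsection{Relation to extremal graphical models}\label{app:egm}

For a partition $A,B,C$ of $V$, \citet[Definition~3.1]{eis} call $A$ and $B$ conditionally independent given $C$ if this holds in the usual sense under the normalized restriction of $\mu$ to every product set that has positive mass and is bounded away from the origin. An extremal graphical model on $\G$ satisfies this whenever $C$ separates $A$ from $B$. The definition extends that of \citet{eh}.

Such a model splits at every node $h$. Take $C=\{h\}$, a component $A$ of $\G-h$, and the union $B$ of the other components. On $\{x_h>1\}$, the vector $x/x_h$ is independent of $x_h$. Hence $\Xi_{h,A}$ and $\Xi_{h,B}$ are independent, and as $A$ is arbitrary, (S1) follows. Next, let $a\in A$, $b\in B$ and $0<\delta<t$. If $\{x_h=0,x_a>\delta\}$ has positive mass, then on this set $x_a/\delta$ is unit-Pareto and independent of $x_b$. In any case,
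\[
\mu(x_h=0,\,x_a>t,\,x_b>t)=\frac\delta t\,\mu(x_h=0,\,x_a>\delta,\,x_b>t)\le\frac\delta{t^2}.
\]
Letting $\delta\to0$ and then $t\to0$ gives (S2).

A tree-structured Hüsler--Reiss measure is an extremal graphical model on its tree \citep[Appendix~A.1]{ams}, and so on every graph that has this tree as a spanning tree. The families mentioned after Proposition~\ref{prop:graph} therefore satisfy its assumptions.

\subsection{Proof of Proposition~\ref{prop:cycles}}\label{app:cycles}

\emph{Necessity in (i).} Consider the Hüsler--Reiss members of $\LC(\G)$. The observable effective resistances do not depend on the edge at a latent leaf. They depend on the two edges at a latent node of degree two only through the sum of their resistances. Different resistances give different precision matrices, so injectivity fails.

We now prove sufficiency in (i), where $\G'=\G$, together with (ii). Assume $\mu_U=\mu'_U$.

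\paragraph{Step 1: cutting the graph.}
Partition the edges into \emph{pieces}. A piece is either a single edge between two observable nodes, or the set of all edges that meet one component of the subgraph induced by the latent nodes. Write $K_P$ and $B_P$ for the latent and the observable nodes of a piece $P$.

There is no cycle within $K_P$. No node of $B_P$ has two neighbours in $K_P$, since this would produce a cycle with one observable node. So $P$ is a tree and, by the degree condition, $B_P$ is its set of leaves. Two pieces share at most one node. Otherwise, the paths between two shared nodes in the two pieces would form a cycle with two observable nodes.

Put
\[
\Phi_P(y)=\sum_{v\in K_P}\alpha_vy_v+\sum_{(a,b)\in P}g_{ab}(y_b-y_a),\qquad F_P(y_{B_P})=\int e^{-\Phi_P(y)}\dd y_{K_P}.
\]
The observable and the full densities are
\begin{equation}\label{eq:pieces}
\lambda_U=e^{-\sum_{u\in U}\alpha_uy_u}\prod_PF_P,\qquad\lambda=\lambda_U\prod_P\frac{e^{-\Phi_P}}{F_P}.
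\end{equation}
Each $F_P$ is positive, and is finite almost everywhere because $\lambda_U$ is locally integrable. As a margin of a log-concave function, it is log-concave \citep{prekopa}. If it were infinite at one point, it would thus be infinite everywhere. So $F_P$ is finite and continuous, and $\lambda_U=\lambda'_U$ at every point.

\paragraph{Step 2: in (ii), $\lambda_U$ determines the sets $B_P$.}
For distinct $u,v\in U$, write $u\sim v$ if some mixed second difference of $\ln\lambda_U$ in $(y_u,y_v)$ is not zero. We claim that $u\sim v$ if and only if $u$ and $v$ lie in a common piece. One direction is clear from \eqref{eq:pieces}. Conversely, if $u,v\in B_P$, only $F_P$ contributes to the mixed difference. Fix the other observable coordinates, and integrate out the latent nodes that are not on the path from $u$ to $v$ in $P$. With $z_0=y_u$ and $z_r=y_v$, this gives
\[
F_P(z_0,z_r)=\int\prod_{i=1}^rk_i(z_{i-1},z_i)\prod_{i=1}^{r-1}w_i(z_i)\dd z_1\cdots\mathrm{d}z_{r-1},
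\]
where $w_i>0$ and $k_i(x,z)=e^{-g_i(z-x)}$, with $g_i$ convex and not affine.

For $x<\bar x$ and $z<\bar z$, convexity gives
\[
k_i(x,z)k_i(\bar x,\bar z)-k_i(x,\bar z)k_i(\bar x,z)\ge0,
\]
with equality only if $g_i$ is affine on $[z-\bar x,\bar z-x]$. For large $R$, all these minors are therefore positive when $x,z<-R$ and $\bar x,\bar z>R$. By the Cauchy--Binet composition formula \citep{karlin}, the minor of $F_P$ at $z_0<\bar z_0$, $z_r<\bar z_r$ equals the integral, over $z_i<\bar z_i$ for $0<i<r$, of the product of the minors of the $k_i$ and of the weights $w_i(z_i)w_i(\bar z_i)$. All terms are integrable since $F_P$ is finite. This minor is positive for $z_0,z_r<-R$ and $\bar z_0,\bar z_r>R$, which proves the claim.

Any triangle of the relation $\sim$ lies in a single piece. If not, its three pairs would lie in three different pieces, and the connecting paths would form a cycle with three observable nodes. As a pair belongs to at most one piece, the sets $B_P$ are exactly the maximal cliques of $\sim$.

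The pieces of $\G$ and $\G'$ can thus be matched, $P\leftrightarrow P'$, so that $B_P=B_{P'}$. In (i), take $P'=P$. From now on, fix a piece with $|B_P|\ge3$ and drop the subscript $P$. The other pieces are single edges in both graphs, and their factors $e^{-\Phi_P}/F_P$ equal one.

\paragraph{Step 3: $D=\ln F-\ln F'$ is affine.}
In the identity $\ln\lambda_U=\ln\lambda'_U$, set $y_u=0$ for $u\notin B$. Every other piece meets $B$ in at most one node, so $D(y)=\sum_{u\in B}d_u(y_u)$ for continuous functions $d_u$. Moreover, $F(y+t\one)=e^{-t\sum_{v\in K}\alpha_v}F(y)$, and similarly for $F'$. Hence $\sum_u\{d_u(y_u+t)-d_u(y_u)\}$ does not depend on $y$. Each term is then free of $y_u$, and each $d_u$ is affine by continuity.

\paragraph{Step 4: making the edge factors integrable.}
Let $I_e$ be the open interval between the infimum and the supremum of the slopes of $g_e$. It is not empty. For $c\in\prod_{e\in P}I_e$, consider the linear form
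\[
\ell_c(y)=\sum_{v\in K}\alpha_vy_v+\sum_{(a,b)\in P}c_{ab}(y_b-y_a).
\]
We claim that, for some $c$, it does not depend on $y_K$. The coefficient vectors of $y_K$ form a convex subset of $\R^K$. If this set did not contain the origin, separation would give $z\ne0$ with $z_B=0$ and $\ell_c(z)\le0$ for all $c$. Since $g_e(x+\tau)-g_e(x)\le\sup_{c_e\in I_e}c_e\tau$, we would have $\Phi(y+tz)\le\Phi(y)$ for all $y$ and all $t\ge0$. This contradicts the finiteness of $F$.

For such a $c$, define
\[
\rho=e^{-\Phi+\ell_c}=\prod_{(a,b)\in P}\psi_{ab}(y_b-y_a),\qquad\rho'=e^{-\Phi'+D+\ell_c},
\]
where $\psi_e(t)=e^{-g_e(t)+c_et}$ is integrable because $c_e\in I_e$. Integrating out the latent coordinates of $\rho$ or of $\rho'$ gives the same function $f=Fe^{\ell_c}$. Like $\rho$, it is invariant under $y\mapsto y+t\one$.

By Step~3, $\ln\rho'$ is an affine function minus the sum of the edge potentials of $P'$. The invariance of $f$ forces the linear coefficients to sum to zero. The linear part is thus a combination of differences along edges, so that $\rho'=\prod_{(a,b)\in P'}\psi'_{ab}(y_b-y_a)$ with positive log-concave $\psi'_e$. Integrating out all coordinates except one in $B$ gives $\prod_{P'}\int\psi'_e=\prod_P\int\psi_e<\infty$. Integrable log-concave functions decay exponentially. We can therefore choose $\gamma>0$ such that all $e^{\gamma|t|}\psi_e(t)$ and $e^{\gamma|t|}\psi'_e(t)$ are integrable.

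\paragraph{Step 5: reduction to trees.}
Fix $u\in B$ and consider the measure $e^{-\gamma y_u}\rho(y)\dd y$. For any node $v$ of $P$, its density is $e^{-\gamma y_v}$ times a product of integrable functions of the increments $t=y_b-y_a$ along the edges directed away from $v$. The factor of $(a,b)$ is the one in $\rho$, multiplied by $e^{-\gamma t}$ if $u$ is on the $b$-side. There is thus a unique $\tau_v$ for which $\{y_v>\tau_v\}$ has mass one. The image $\nu$ of the measure under $x_v=e^{\gamma(y_v-\tau_v)}$ is an exponent measure, and it belongs to $\M(P)$. Its increments have densities, so no edge is null or perfect.

Construct $\nu'\in\M(P')$ from $\rho'$ in the same way. As $\rho$ and $\rho'$ have the same margin $f$, we get $\tau_B=\tau'_B$ and $\nu_B=\nu'_B$. In (i), Proposition~\ref{prop:tree} gives $\nu=\nu'$. In (ii), Corollary~\ref{cor:unknown} gives $P=P'$ and $\nu=\nu'$ after relabelling the latent nodes. Therefore $\rho'(y)=\rho(y+\tau-\tau')$.

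Doing this for all pieces identifies $\G'$ with $\G$. Since $e^{-\Phi}/F=\rho/f$ and $e^{-\Phi'}/F'=\rho'/f$, Eq.~\eqref{eq:pieces} yields $\lambda'(y)=\lambda(y+\zeta)$ for some $\zeta\in\R^V$ with $\zeta_U=0$. Finally, $1=\mu'(x_v>1)=\mu(x_v>e^{\zeta_v})=e^{-\zeta_v}$ for every $v$. So $\zeta=0$ and $\mu'=\mu$.\qed

\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Fix $u\in J$ and let $t$ range over $\R^J$ with $t_u=0$. If $\sum_js_j=1$ and all $\re s_j>0$, then
\begin{equation}\label{eq:laplace}
\int R_J(e^t)\,e^{-s\cdot t}\dd t=\frac{m_J(s)}{\prod_{j\in J}s_j}.
\end{equation}
To see this, write $R_J(e^t)=\E\int_0^1\prod_{j\ne u}\one\{e^{t_j}\Xi_{u,j}>z\}\dd z$. Integration over $t_j$ gives $(\Xi_{u,j}/z)^{s_j}/s_j$, and $\int_0^1z^{s_u-1}\dd z=1/s_u$. Taking $s_j=1/|J|+\ii\tau_j$ with $\sum_j\tau_j=0$, Fourier inversion and homogeneity yield
\begin{equation}\label{eq:invert}
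\sup_{[0,1]^J}|R_J-R'_J|\le\int\frac{|m_J(s)-m'_J(s)|}{\prod_{j\in J}|s_j|}\dd\tau_{J\setminus u}.
\end{equation}
Below, $C$ and $c$ are positive constants that may change from line to line.

\paragraph{Upper bound.}
Let $J\subseteq U$ with $|J|\in\{2,3\}$, and put $\osc t=\max_jt_j-\min_jt_j$. By inclusion--exclusion, homogeneity and the bound $0\le R_J(x)\le\min_jx_j$,
\[
|R_J-R'_J|(e^t)\le e^{\min_jt_j}\min(1,4\varepsilon e^{\osc t})\le e^{\min_jt_j}(4\varepsilon e^{\osc t})^{1/16}.
\]
For real $s$ with $\min_js_j\ge1/8$, we have $s\cdot t\ge\min_jt_j+(\osc t)/8$. As $\osc t\ge\max_j|t_j|$, Eq.~\eqref{eq:laplace} gives $|m_J(s)-m'_J(s)|\le C\varepsilon^{1/16}$.

By the Cauchy--Schwarz inequality, $\varphi_e(\sigma)\ge\varphi_e(\sigma)\varphi_e(1-\sigma)\ge\varphi_e(1/2)^2=e^{-p_e/4}$ for $\sigma\in[0,1]$. Hence $m_J(s)\ge e^{-L/4}$. For small $\varepsilon$, Lemma~\ref{lem:three} thus applies at every latent node with $\eta=C\varepsilon^{1/16}$. Eq.~\eqref{eq:ratio} then gives $|\ln\varphi_e-\ln\varphi'_e|\le49\eta$ on $I$, for every edge.

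The function $H=(\varphi_e-\varphi'_e)/2$ is analytic and bounded by one on the strip $0<\re s<1$. For small $\varepsilon$, it satisfies $|H|\le\varepsilon^{1/17}$ on $I$. The two-constants theorem \citep[Section~4.3]{ransford} gives $|H(s)|\le\varepsilon^{\omega(s)/17}$, where $\omega$ is the harmonic measure of $I$ in the strip slit along $I$. The function $\omega$ is positive, and extends continuously to $I$ with value one. It is therefore bounded away from zero on $\{1/2+\ii\tau:|\tau|\le1\}$. Harnack's inequality along a chain of discs of radius $1/2$ then gives $\omega(1/2+\ii\tau)\ge ce^{-a|\tau|}$ for all $\tau$, with absolute constants $a,c>0$.

Splitting the integral in \eqref{eq:invert} at $|\tau|=N$, we find
\[
\sup_{[0,1]^2}|l_e-l'_e|\le\int\frac{2|H(1/2+\ii\tau)|}{1/4+\tau^2}\dd\tau\le C\bigl(\varepsilon^{c\exp(-aN)}+N^{-1}\bigr).
\]
For $N=(2a)^{-1}\ln\ln(1/\varepsilon)$, the first term is $\exp\{-c\sqrt{\ln(1/\varepsilon)}\}=o(1/N)$. This proves (i).

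\paragraph{Lower bound.}
We put an oscillation on one edge and hide it behind two very smooth edges.

Let $b(z)=\exp\{-\cosh(z/2)\}$. For real $x$ and $|y|\le2$, we have $|b(x+\ii y)|\le\exp\{-\frac12\cosh(x/2)\}$. The function $v(t)=\int_\R b(z)e^{-\ii zt}\dd z$ is real, even and smooth, with $v(0)>0$. Shifting the contour gives $|v(t)|\le Ce^{-2|t|}$. Put $w=c_0v^2$ with $c_0>0$, and $W(s)=\int e^{st}w(t)\dd t$. For $0\le\sigma\le1$,
\begin{equation}\label{eq:W}
|W(\sigma+\ii\tau)|=2\pi c_0\Bigl|\int_\R b(z)\,b(\tau-z-\ii\sigma)\dd z\Bigr|\le C\exp(-ce^{|\tau|/4}),
\end{equation}
because $\max(|z|,|\tau-z|)\ge|\tau|/2$.

Next, let $q(x)=\{\sin(x/4)/x\}^4$. We can write $q(x)=\int_{-1}^1e^{\ii zx}\kappa(z)\dd z$, where $\kappa\ge0$ is a multiple of the fourfold convolution of the uniform density on $[-1/4,1/4]$. In particular, $\int q(x)\cos(3x)\dd x=0$. Also $\int x^2q(x)\dd x<\infty$. For $N\ge1$, define
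\[
f_\pm(t)=Nq(Nt)\{1\pm\cos(3Nt)\}\,w(t).
\]
Choose $c_0$ so small that $\int\max(1,e^t)f(t)\dd t\le1$ for $f\in\{w,f_+,f_-\}$ and all $N$. Each such $f$ defines an increment $M$ with $\E M\le1$, by $\P(\ln M\in\mathrm{d}t)=f(t)\dd t$ and the remaining mass at $M=0$. Let $\mu$ and $\mu'$ use $w$ for $M_{h2}$ and $M_{h3}$, and $f_+$ and $f_-$ respectively for $M_{h1}$. As $N\to\infty$, both $\varphi_{h1}(1/2)$ and $\varphi'_{h1}(1/2)$ tend to $w(0)\int q>0$. The total lengths thus stay bounded.

We first bound $\Delta(\mu,\mu')$. We have
\[
\varphi_{h1}(s)-\varphi'_{h1}(s)=N\int_{-1}^1\bigl\{W\bigl(s+\ii N(z+3)\bigr)+W\bigl(s+\ii N(z-3)\bigr)\bigr\}\kappa(z)\dd z.
\]
By \eqref{eq:W}, the modulus is at most $CN\exp(-ce^{N/4})$ when $|\operatorname{Im}s|\le N$. It is at most $2$ on the whole strip. Only sets $J\subseteq U$ with $1\in J$ and $|J|\ge2$ matter, and for those
\[
m_J(s)-m'_J(s)=\{\varphi_{h1}(s_1)-\varphi'_{h1}(s_1)\}\prod_{j\in J\setminus1}W(s_j).
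\]
Apply \eqref{eq:invert} with $u=1$. On $\{|\tau_1|\le N\}$, use the bound just obtained. On $\{|\tau_1|>N\}$, some $j\ne1$ has $|\tau_j|>N/2$, and \eqref{eq:W} applies. For large $N$,
\[
\Delta(\mu,\mu')\le CN\exp(-ce^{N/8})\le\exp(-e^{N/9}).
\]

It remains to compare the extremal coefficients $l_{h1}(1,1)=2-\E\min(1,M_{h1})$. The function $k(t)=\min(1,e^t)w(t)$ satisfies $k(t)=w(0)\{1+\min(t,0)\}+O(t^2)$, uniformly on $\R$. Hence
\begin{align*}
l'_{h1}(1,1)-l_{h1}(1,1)&=2\int k(x/N)\,q(x)\cos(3x)\dd x\\
&=-\frac{w(0)}N\int|x|\,q(x)\cos(3x)\dd x+O(N^{-2}).
\end{align*}
Insert a factor $e^{-\delta|x|}$ in the last integral, use $\int|x|e^{-\delta|x|+\ii yx}\dd x=2(\delta^2-y^2)/(\delta^2+y^2)^2$, and let $\delta\to0$. This gives
\[
\int|x|\,q(x)\cos(3x)\dd x=-2\int_{-1}^1\frac{\kappa(z)}{(z+3)^2}\dd z<0.
\]
The extremal coefficients therefore differ by at least $c/N$ for large $N$. Taking $N=9\ln\ln(1/\varepsilon)$ proves (ii).\qed

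\end{document}
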